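\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{On the Cost of Unknown Power and Unknown Monotone Propagation in Localization with Binary Detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Localization of a target by a Poisson field of binary detectors of high density $\rho$ is studied. Under isotropic propagation, unknown model parameters do not change the Cram\'er-Rao bound for the location. We determine how far this holds for the attainable mean square error. The detection probability is assumed to be non-increasing in distance, to drop by a fixed amount across a fixed annulus, where it may be arbitrarily irregular, and to be regular elsewhere. If detection is monotone in the transmit power, an unknown power costs at most a constant factor. For an unknown propagation model, the local minimax error is found within constant factors at every such detection profile, and one estimator attains it at all of them. The largest loss is of order $\rho^{1/3}$. It occurs for non-coherent detectors with path gains that approach a power law.
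\end{abstract}

\section{Introduction}
The accuracy of localization from quantized signal strength is commonly assessed by the Cram\'er-Rao bound (CRB) \cite{Niu,Ristic}. In random networks the bound or the Fisher information is averaged over the sensor positions \cite{Source,Bergel}. Shoari and Seyedi \cite{Source} showed that the averaged Fisher information matrix of binary sensors is diagonal. Hence an unknown transmit power does not change the CRB for the location, under any isotropic propagation model and any detector. Their argument applies to any number of unknown radial parameters, which suggests that the whole model could be unknown at no cost. On the other hand, they remark that model independent methods tend to perform poorly. The CRB cannot settle this question.

Model independent localization has been analyzed for noise-free binary sensors \cite{Shrivastava,Mateos}. Patra, Banerjee and Michailidis \cite{Patra} obtain the parametric rate for a fixed, unknown, monotone attenuation function under regularity conditions. More is known about estimating the center of a symmetric density on the line. An unknown fixed regular density costs nothing asymptotically \cite{Stone}, and a smoothed Fisher information is attainable in finite samples \cite{Gupta}. Compton and Valiant \cite{CV} attain the two-point testing rate, up to logarithms, for known unimodal densities and for unknown mixtures of a few symmetric log-concave ones. They also use random staircases to show that unknown symmetric unimodal densities can force a polynomial loss, but give no matching upper bound. Wang and Gao \cite{WangGao} remove the logarithms for symmetric unimodal densities with monotone hazard rate, a class on which adaptation is free. We know of no result, in either setting, that gives the error within constant factors at monotone shapes for which adaptation is not free.

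This paper gives such a result for binary sensors, under the assumptions of Section~\ref{secProb}. We first show that the conclusion of \cite{Source} about the power holds for the attainable mean square error (MSE), up to a constant. We then find the quantity that replaces the Fisher information when the model is unknown, with matching bounds and no logarithmic factors. Finally, we give an example with non-coherent detectors in which ignorance of the model leaves the CRB at order $\rho^{-4/3}$ and raises the minimax MSE from order $\rho^{-4/3}$ to order $\rho^{-1}$.

Several ideas are borrowed. The estimator for unknown power uses the tests of Birg\'e \cite{Birge}. The lower bound uses random staircases, as in \cite{CV}, here fitted to an arbitrary profile. The model independent estimator fits discs by the maximum score, or excess mass, principle \cite{Manski,Hartigan}, and each fit is analyzed in the manner of \cite{KP}. It then averages the centers of the discs. Related averages appear in \cite{BDS}, over subsamples, and in the mid-summaries of \cite{WangGao}.

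\section{Problem formulation}
\label{secProb}
A target is located at a point $\theta$ of the unit disc. Sensors form a Poisson process of known density $\rho$ in the plane. The $i$th sensor reports its position $x_i$ and a bit $d_i$. Given the positions, the bits are independent, and $d_i=1$ with probability $P_{\rm D}(|x_i-\theta|)$. We call
\[
\varphi(r)=\arcsin\sqrt{P_{\rm D}(r)}\in[0,\pi/2]
\]
the \emph{profile}. Fix $\kappa,\Lambda>0$. The class $\cP$ consists of the non-increasing profiles that are absolutely continuous on $[0,1]$ and on $[2,\infty)$ and satisfy
\begin{equation}
\varphi(1)-\varphi(2)\ge\kappa,\qquad
\int_{[0,1]\cup[2,\infty)}(1+r)\,\varphi'(r)^2\,dr\le\Lambda .
\label{class}
\end{equation}
On $[1,2]$ no regularity is required. The profile may have jumps and flat parts, may take the values $0$ and $\pi/2$, and may depend on $\rho$.

Throughout, $\rho$ exceeds a constant that depends only on $\kappa$ and $\Lambda$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\kappa$, $\Lambda$ and, where one appears, the order of a moment. We write $B(\xi,r)$ for the closed disc with center $\xi$ and radius $r$, and $|D|$ for the area of $D$.

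For an absolutely continuous profile, the averaged Fisher information for each coordinate of $\theta$ is \cite{Source}\footnote{The arXiv version of \cite{Source} has an extra factor $2\pi$ in the polar area element. This is immaterial here.}
\[
F(\varphi)=\pi\rho\int_0^\infty\frac{(P_{\rm D}')^2}{P_{\rm D}(1-P_{\rm D})}\,r\,dr
=4\pi\rho\int_0^\infty\varphi'(r)^2\,r\,dr .
\]
The cross term between $\theta$ and any parameter of the profile contains the cosine or sine of the polar angle, and so integrates to zero. The CRB is therefore $1/F$ whether or not such parameters are known.

\section{Attainable Error for Localization with Binary Sensors}
\subsection{Unknown Power}
Let $\check\varphi(r)=\varphi(\min\{\max\{r,1\},2\})$ for real $r$, and put
\[
\Omega(h)=\rho\int_{-\infty}^{\infty}\left[\check\varphi(r)-\check\varphi(r+h)\right]^2dr .
\]
Let $\varepsilon(\varphi)$ be the unique positive solution of $\Omega(\varepsilon)=1$.

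\begin{theorem}
\label{thPower}
(i) For every $\varphi\in\cP$, every estimator, even one that knows $\varphi$, satisfies $\sup_\theta E|\hat\theta-\theta|^2\gtrsim\varepsilon(\varphi)^2$.

(ii) Let $\{\varphi_P\}\subset\cP$ be a known family with $\varphi_P(r)$ non-decreasing in $P$ for each $r$. There is an estimator that does not use $P$ and satisfies $E|\hat\theta-\theta|^2\lesssim\varepsilon(\varphi_P)^2$ for all $P$ and $\theta$.
\end{theorem}

The proof is in Appendix~\ref{appPower}. Thus the minimax MSE for a known model is of order $\varepsilon^2$, with or without knowledge of the power. No smoothness in $P$ is needed.

\subsection{Unknown Propagation Model}
\label{secModel}
A ring of width $w$ and radius of order one holds about $\rho w$ sensors. They can just resolve a change $b$ in the profile when $\rho wb^2=1$. We divide the profile into rings of this kind.

Fill in the jumps of the graph of $\varphi$ by vertical segments, and follow this curve from $(r_0,u_0)=(0,\varphi(0))$. Given $(r_{j-1},u_{j-1})$, the next \emph{corner} $(r_j,u_j)$ is the unique later point of the curve with
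\begin{equation}
\rho\,w_jb_j^2=1,\qquad w_j=r_j-r_{j-1},\quad b_j=u_{j-1}-u_j .
\label{rings}
\end{equation}
We stop if $u_{j-1}=\varphi(\infty)$. The interval $[r_{j-1},r_j]$ is called ring $j$. Define
\begin{equation}
G(\varphi)=\sum_j\frac1{w_j^2}=\rho\sum_j\Big(\frac{b_j}{w_j}\Big)^2w_j .
\label{G}
\end{equation}
This is the Fisher integral, without the weight $4\pi r$, after the slope has been replaced by its average over each ring.

Let $[\varphi]$ be the set of profiles in $\cP$ with the same corners as $\varphi$. It is a neighborhood of $\varphi$ at the resolution of the network, since each $\psi\in[\varphi]$ has $\rho\int(\psi-\varphi)^2dr\le1$ over every ring. The value of $G$ is the same throughout $[\varphi]$.

We now describe the estimator. A disc is \emph{admissible} if its center is in $B(0,2)$ and its radius is in $[0,6]$. The \emph{fit at level} $u\in[0,\pi/2]$ is an admissible disc that maximizes
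\[
Z_u(D)=\sum_{x_i\in D}(d_i-\sin^2u).
\]
More precisely, we draw an infinite independent list of admissible discs with uniform centers and radii, and take the first one that attains the maximum over the list.

Split the sensors into two halves by fair coin tosses, and give each half its own list. Let $\hat r(u)$ be the radius of the fit from the first half and $\hat\xi(u)$ the center of the fit from the second half. Put $t_0=\rho^{-1/2}$ and $w(t)=1/(\rho t^2)$. A \emph{scale} $t\in\{2t_0,4t_0,8t_0,\dots\}$ is \emph{available} at $u$ if $3t\le u\le\pi/2-3t$. Let $\hat a(u)$ be the largest available scale for which
\begin{equation}
|\hat r(u-2t)-\hat r(u+2t)|+\dist\big(\hat r(u+2t),[1,2]\big)\le w(t),
\label{test}
\end{equation}
and let $\hat a(u)=t_0$ if there is none. The estimate is
\begin{equation}
\hat\theta=\int_0^{\pi/2}\hat a(u)^3\,\hat\xi(u)\,du\bigg/\int_0^{\pi/2}\hat a(u)^3\,du .
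\label{est}
\end{equation}
The fits change at finitely many levels, so the integrals are finite sums. Only $\rho$ and the data are used.

\begin{theorem}
\label{thModel}
(i) The estimator \eqref{est} satisfies $E|\hat\theta-\theta|^2\lesssim1/G(\varphi)$ for all $\varphi\in\cP$ and all $\theta$.

(ii) For every $\varphi\in\cP$, every estimator, even one that knows the corners of $\varphi$, satisfies
\[
\sup_{\psi\in[\varphi]}\ \sup_\theta\ E_{\psi,\theta}|\hat\theta-\theta|^2\gtrsim1/G(\varphi).
\]
\end{theorem}

Part (i) is proved in Appendices~\ref{appFit} and~\ref{appUpper}, and part (ii) in Appendix~\ref{appLower}.

Part (ii) needs only the following finite-dimensional family. Let $\cJ$ index the rings that meet $[1,2]$, and put $N=|\cJ|$ and $L=\sum_{j\in\cJ}1/w_j$. Call ring $j$ \emph{good} if it lies in $(1,2)$ and $b_j\le\min\{u_j,\pi/2-u_{j-1}\}$. Fix a smooth non-increasing function $\beta$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$. On each good ring replace $\varphi$ by the smoothed step
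\begin{equation}
\varphi^\zeta(r)=u_j+b_j\,\beta\Big(\frac{r-\zeta_j}{\eta}\Big),\qquad\eta=\frac1{12L},
\label{stair}
\end{equation}
where $\zeta_j$ lies in the middle third of the ring. Elsewhere let $\varphi^\zeta=\varphi$. Since $\eta\le w_j/12$, each step varies only in the middle half of its ring, and $\varphi^\zeta\in[\varphi]$.

Appendix~\ref{appPrelim} shows that
\begin{equation}
N\lesssim\rho^{1/3},\qquad G\asymp\sum_{j\in\cJ}w_j^{-2}\gtrsim\rho,\qquad\varepsilon\ge\frac1{2L}.
\label{facts}
\end{equation}
The Cauchy-Schwarz inequality gives $1/G\le N/L^2\le4N\varepsilon^2$, and hence the following.

\begin{corollary}
\label{cor}
For every $\varphi\in\cP$, the MSE of \eqref{est} is at most a constant times $\rho^{1/3}$ times the minimax MSE for known $\varphi$.
\end{corollary}

As an illustration, let $\varphi$ consist of $k\le\rho^{1/3}$ equally spaced jumps of height $\kappa/k$ in $(1,2)$. Then $\varepsilon\asymp k/\rho$. Each segment of the graph holds at most one corner, so $N\lesssim k$, and \eqref{rings} gives $b_j\lesssim1/k$. Hence $G=\rho^2\sum b_j^4\asymp\rho^2/k^3$, and not knowing the model costs a factor of order $k$.

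\section{Attainable Error and CRB for Localization with Non-Coherent Binary Sensors}
\subsection{Probability of Detection}
Consider the detector of \cite{Source}, with duration $T$, noise power $\sigma^2$ and threshold $\tau$, and let $g(r)$ be the path gain. Its statistic $U_i$ is distributed as the squared length of a standard bivariate Gaussian vector shifted by $(A,0)$, where $A(r)=\sqrt{TPg(r)}/\sigma$. With $q=\sqrt{2\tau}/\sigma$ and the Marcum function $Q$, the profile is
\[
\varphi(r)=\Phi(A(r)),\qquad\Phi(A)=\arcsin\sqrt{Q(A,q)} .
\]
The nominal gain is $g_0(r)=\max\{r,r_*\}^{-\alpha}$, with $\alpha>1$ and $0\le r_*<1$. The case $r_*=0$ is the power law of \cite{Source}, and $r_*>0$ bounds the gain at short range. In this section $T,\sigma,\tau,\alpha,r_*$ and a nominal power $P_0$ are fixed, and constants may depend on them.

We have
\[
0<\frac{\partial Q}{\partial A}=qI_1(Aq)e^{-(A^2+q^2)/2}\le qe^{-(A-q)^2/2}\qquad(A>0),
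\]
together with $Q\ge e^{-q^2/2}$ and $1-Q\ge\frac12q^2e^{-(A+q)^2/2}$. Hence $0<\Phi'(A)^2\lesssim e^{-A^2/4}$. The nominal profiles with $P\in[P_0/2,2P_0]$ therefore satisfy \eqref{class} with fixed $\kappa$ and $\Lambda$, and have $F\asymp\rho$. By \eqref{facts}, the model independent estimator attains the order of the CRB for these profiles.

\subsection{Attainable Error and CRB}
A vanishing perturbation of the gain changes this conclusion.

\begin{theorem}
\label{thEx}
For all large $\rho$ there is a family of non-increasing, continuous, piecewise smooth gains $g_\zeta$, with of order $\rho^{1/3}$ parameters and $\sup_r|g_\zeta/g_0-1|\lesssim\rho^{-1/3}$, for which the following hold.

(i) For all $\zeta$ and all $P\in[P_0/2,2P_0]$, the CRB for the location is of order $\rho^{-4/3}$, whether or not $\zeta$ and $P$ are known.

(ii) If $\zeta$ is known and $P\in[P_0/2,2P_0]$ is unknown, the minimax MSE is of order $\rho^{-4/3}$.

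(iii) If $P=P_0$ is known and $\zeta$ is unknown, the minimax MSE is of order $\rho^{-1}$. If $r_*>0$, this lower bound holds even when the unquantized $U_i$ are reported, and hence for any choice of local thresholds.
\end{theorem}

\begin{IEEEproof}
Let $\varphi$ be the nominal profile at power $P_0$. Near $[1,2]$ it has $|\varphi'|\asymp1$ and stays away from $0$ and $\pi/2$. So $w_j\asymp b_j\asymp\rho^{-1/3}$ for $j\in\cJ$, and all but at most four of these rings are good. Thus $N\asymp\rho^{1/3}$, $L\asymp\rho^{2/3}$ and $G\asymp\rho$.

Define $g_\zeta$ by $\Phi(\sqrt{TP_0g_\zeta}/\sigma)=\varphi^\zeta$. Since $\Phi$ is bi-Lipschitz on compact subsets of $(0,\infty)$, we have $|g_\zeta/g_0-1|\lesssim\rho^{-1/3}$. For the same reason, changing $P$ within $[P_0/2,2P_0]$ changes the increments of the profile on $[1,2]$ only by bounded factors. It therefore suffices to calculate $F$ and $\varepsilon$ at $P_0$.

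From \eqref{stair}, $F(\varphi^\zeta)\asymp\rho+\rho\sum_{\rm good}b_j^2/\eta\asymp L^2\asymp\rho^{4/3}$, which proves (i). The interval $[r,r+h]$ contains the whole $j$th step for a set of $r$ of length $h-2\eta$. Hence $\Omega(h)\ge\rho(h-2\eta)\sum_{\rm good}b_j^2$. With \eqref{facts} this gives $\varepsilon(\varphi^\zeta)\asymp1/L$, and (ii) follows from Theorem~\ref{thPower}. Part (iii) is Theorem~\ref{thModel}, whose lower bound is proved for the family \eqref{stair}. The unquantized case is treated at the end of Appendix~\ref{appLower}.
\end{IEEEproof}

In particular, no estimator improves the factor $\rho^{1/3}$ in Corollary~\ref{cor} by more than a constant, on any class $\cP$ that contains these profiles.

\section{Conclusion}
The effect of unknown parameters on localization with binary detectors was determined within constant factors, for monotone profiles that satisfy \eqref{class}. The minimax MSE is of order $\varepsilon^2$ when the model is known, even if the power is not. The local minimax MSE is of order $1/G$ when the model is unknown. The ratio can reach order $\rho^{1/3}$ and no more, although the CRB is the same in both cases. The constants were not optimized. Exact constants, and profiles that are irregular close to the target or are not monotone, remain open.

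\appendices
\section{Preliminary bounds}
\label{appPrelim}
Write $\varphi_\theta(x)=\varphi(|x-\theta|)$. If the detection probability at $x$ is $\sin^2f(x)$ under one hypothesis and $\sin^2\tilde f(x)$ under another, the laws of the data from a region $W$ have Hellinger affinity $e^{-H^2}$ \cite[Sec.~1.2]{Birge}, where
\[
H^2(f,\tilde f)=\rho\int_W\big[1-\cos(f-\tilde f)\big]\asymp\rho\int_W(f-\tilde f)^2 .
\]
For unbounded $W$ this follows by multiplying over bounded pieces. We use Le Cam's two-point inequality: if two laws of the data have affinity $\mathcal A$ and their target locations are $h$ apart, every estimator has MSE at least $h^2\mathcal A^2/16$ under one of them.

The function $\Omega$ is continuous. The increments of $\check\varphi$ are non-negative, so $\Omega$ is superadditive. The increment over a step $h$ has integral at least $\kappa h$ and support of length at most $1+h$. With the triangle and Cauchy-Schwarz inequalities we get, for integers $k\ge1$,
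\begin{equation}
k\,\Omega(h)\le\Omega(kh)\le k^2\Omega(h),\qquad\Omega(h)\ge\frac{\rho\kappa^2h^2}{1+h}.
\label{Om}
\end{equation}
So $\Omega$ is strictly increasing, $\varepsilon\lesssim\rho^{-1/2}$, and $\Omega(h)\le M$ implies $h\le(M+1)\varepsilon$.

\begin{lemma}
\label{lemShift}
For $\varphi\in\cP$ and any two points with $|\theta-\theta'|=h\le4$,
\[
\Omega(h)\lesssim\rho\int_{B(\theta,2)}(\varphi_\theta-\varphi_{\theta'})^2
\le\rho\int_{\mathbb R^2}(\varphi_\theta-\varphi_{\theta'})^2\lesssim\Omega(h)+\rho h^2\lesssim\Omega(h).
\]
Only the last inequality uses $\kappa$.
\end{lemma}

\begin{IEEEproof}
Let $r=|x-\theta|$. If the angle between $x-\theta$ and $\theta-\theta'$ is at most $\pi/3$, then $|x-\theta'|\ge r+h/2$. There $\varphi_\theta-\varphi_{\theta'}\ge\check\varphi(r)-\check\varphi(r+h/8)$, and the right side vanishes unless $1/2\le r\le2$. The second expression is thus at least $\Omega(h/8)\ge\Omega(h)/64$.

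For the upper bound write $\varphi=\check\varphi+f$. The gradient of $f(|x|)$ has squared $L^2$ norm at most $2\pi\Lambda$, so $f$ contributes $O(\rho h^2)$. The difference due to $\check\varphi$ is at most $\check\varphi(r-h)-\check\varphi(r+h)$, which vanishes for $r>6$. It contributes $O(\Omega(2h))$. Now use \eqref{Om}.
\end{IEEEproof}

We next derive \eqref{facts}. All but at most two rings of $\cJ$ lie in $[1,2]$. Summing $1=(\rho w_jb_j^2)^{1/3}$ over those rings and using H\"older's inequality gives $N-2\le\rho^{1/3}(\pi/2)^{2/3}$. Since $\sum_{\cJ}b_j\ge\kappa$,
\[
\sum_{j\in\cJ}w_j^{-2}=\rho^2\sum_{j\in\cJ}b_j^4\ge\rho^2\kappa^4/N^3\gtrsim\rho .
\]
Every other ring has $w_j^{-2}=\rho b_j^2/w_j\le\rho\int_{r_{j-1}}^{r_j}\varphi'^2$, and these terms sum to at most $\Lambda\rho$.

Finally, up to a constant, $\check\varphi$ is a sum of monotone functions indexed by $\cJ$. The $j$th varies only on ring $j$, and by at most $b_j$. Its increment over a step $h$ has squared integral at most $b_j^2h$. If $h<\min_{\cJ}w_j$, at most two increments are non-zero at any $r$. Hence
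\begin{equation}
\Omega(h)\le2h\sum_{j\in\cJ}1/w_j ,
\label{OmL}
\end{equation}
and the choice $h=1/(2L)$ completes \eqref{facts}.

\section{Proof of Theorem~\ref{thPower}}
\label{appPower}
For (i), take two locations at distance $\varepsilon$. Lemma~\ref{lemShift} gives $H^2\lesssim1$, and the two-point inequality applies.

For (ii) we use the sensors in $W=B(0,5)$ and put $\|f\|^2=\rho\int_Wf^2$. Then $H(f,\tilde f)\le\|f-\tilde f\|\lesssim H(f,\tilde f)$. Let $\mathcal M$ be the set of functions $\varphi_{P,\theta}$. Denote the true one by $f_0=\varphi_{P_0,\theta_0}$, and let $\varepsilon_0=\varepsilon(\varphi_{P_0})$.

Suppose $f=\varphi_{P,\theta}$ has $\|f-f_0\|\le y$, where $y\ge1$. The reflection $x\mapsto2\theta-x$ preserves $f$ and the disc $B(\theta,4)\subset W$, and it maps $f_0$ to $\varphi_{P_0,2\theta-\theta_0}$. So $f_0$ and its reflection are within $2y$ of each other on $B(\theta,4)\supset B(\theta_0,2)$. Lemma~\ref{lemShift} gives $\Omega_{P_0}(2|\theta-\theta_0|)\lesssim y^2$. Consequently
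\begin{equation}
|\theta-\theta_0|\lesssim y^2\varepsilon_0,\qquad\|\varphi_{P,\theta}-\varphi_{P_0,\theta}\|\lesssim y .
\label{reflect}
\end{equation}
Let $|\theta'-\theta|=\varepsilon_0\le1$. On $B(\theta,2)$, compare in turn $\varphi_{P,\theta}$, $\varphi_{P_0,\theta}$, $\varphi_{P_0,\theta'}$ and $\varphi_{P,\theta'}$. The first and third differences have norm $O(y)$, by \eqref{reflect} and translation. The second has norm $O(1)$. Lemma~\ref{lemShift} then gives $\Omega_P(\varepsilon_0)\lesssim y^2$.

By \eqref{Om} and Lemma~\ref{lemShift}, rounding $\theta$ to a grid of mesh $c\,\varepsilon_0/y^2$, with $c$ a small constant, moves $f$ by at most $1/4$ in norm. By \eqref{reflect}, only $O(y^8)$ grid points occur. Now take a $1$-separated set of such functions $f$. After rounding, those with a common grid point are $1/2$-separated and pointwise ordered. Squared distances are superadditive along an ordered chain, so there are $O(y^2)$ of them. The set therefore has $O(y^{10})$ elements.

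Since $\mathcal M$ is bounded, it has a finite maximal subset $\mathcal N$ that is $1$-separated in $H$. By \cite[Prop.~1]{Birge}, for each pair $f,\tilde f\in\mathcal N$ there is a test with this property: if the truth is within $H(f,\tilde f)/4$ of one of them, the other wins with probability at most $\exp(-H^2(f,\tilde f)/4)$. As in \cite{Birge}, let $\mathcal D(f)$ be the largest $H$-distance from $f$ to an element that beats it, or zero if none does. Let $\hat f$ minimize $\mathcal D$, and let $\hat\theta$ be its center.

Choose $f_1\in\mathcal N$ with $H(f_1,f_0)\le1$. If $\hat f\ne f_1$, one of them beats the other, so $H(\hat f,f_1)\le\mathcal D(f_1)$. The count above gives, for $y\ge4$,
\[
\Pr\{\mathcal D(f_1)\ge y\}\le\sum_{f\in\mathcal N:\,H(f,f_1)\ge y}e^{-H^2(f,f_1)/4}\lesssim e^{-y^2/8}.
\]
By \eqref{reflect}, $E|\hat\theta-\theta_0|^2\lesssim\varepsilon_0^2\,E(1+\|\hat f-f_0\|)^4\lesssim\varepsilon_0^2$.

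\section{Accuracy of one fitted disc}
\label{appFit}
Let $R(u)=\sup\{r\le6:\varphi(r)>u\}$, with $\sup\emptyset=0$, and put $\ell(u,t)=R(u-t)-R(u+t)$.

\begin{lemma}
\label{lemFit}
Let $B(\hat\xi,\hat r)$ be the fit at level $u$ from either half. Let $0<t\le u\le\pi/2-t$ and $s>0$, and let $m$ be a positive integer.

(a) $\Pr\{1/2\le\hat r\le3,\ \hat r\notin(R(u+t)-s,\,R(u-t)+s)\}\lesssim(w(t)/s)^m$.

(b) If $R(u+t)\ge1/4$ and $R(u-t)\le4$, then
\[
\Pr\{|\hat\xi-\theta|+|\hat r-R(u)|\ge s\}\lesssim\big((w(t)+\ell(u,t))/s\big)^m .
\]
\end{lemma}

\begin{IEEEproof}
We may assume $s\ge w(t)$. Put $v=\sin^2u$, $\varsigma=\sin u\cos u$ and $\delta=t\varsigma/2$. Then $\varsigma\ge2t/\pi$ and $\delta\le\varsigma^2=v(1-v)$. Also $|\sin^2(u\pm t)-v|=\sin t\,\sin(2u\pm t)\ge\delta$. So $P_{\rm D}\ge v+\delta$ at distances below $R(u+t)$. If $R(u-t)<6$, then $P_{\rm D}\le v-\delta$ at distances above $R(u-t)$.

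\emph{A comparison principle.} Fix $B=B(\theta,R)$ with $0\le R\le6$. For an admissible $D=B(\xi,r)$ put $e(D)=|\xi-\theta|+|r-R|\le9$. If $\max\{r,R\}\ge1/4$, then
\begin{equation}
|D\triangle B|\gtrsim e(D).
\label{geom}
\end{equation}
Indeed, $|D\triangle B|\ge\pi|r^2-R^2|\gtrsim|r-R|$. Enlarging the smaller disc to the radius of the larger adds area $\pi|r^2-R^2|$, and leaves a symmetric difference of area $\gtrsim|\xi-\theta|$.

Let $\mathcal F$ be a family of admissible discs with $e(D)\ge s$. Suppose a function $\tilde p$ satisfies $|\tilde p-v|\le\delta$, is at most the detection probability on $B$, and is at least the detection probability on every $D\setminus B$, $D\in\mathcal F$. Suppose also that
\begin{equation}
\mu(D):=\int(1_B-1_D)(\tilde p-v)\gtrsim\delta\,e(D),\qquad D\in\mathcal F .
\label{drift}
\end{equation}
We claim that the fit lies in $\mathcal F$ with probability $O((w(t)/s)^m)$.

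Almost surely no sensor lies on the boundary of $B$, so some listed disc contains the same sensors as $B$. Hence the fit satisfies $Z_u(D)\ge Z_u(B)$. Couple the bits monotonically with bits $\tilde d_i$ of mean $\tilde p(x_i)$. This can only increase $Z_u(D)-Z_u(B)$, and the new difference $Y(D)$ has mean $-\rho\mu(D)/2$.

If $e(D)\le z\le18$, then $D\triangle B$ lies in the annulus $\{\,||x-\theta|-R|\le z\}$, which has area $O(z)$. Discs form a Vapnik-Chervonenkis class. The chaining bound \cite[Thms.~2.2.4 and~2.6.4]{vdVW} therefore gives
\[
E\sup_D\Big|\sum_i\epsilon_iy_i1_D(x_i)\Big|^{2m}\lesssim\Big(\sum_iy_i^2\Big)^m
\]
for fixed $x_i,y_i$ and independent random signs $\epsilon_i$. Subtracting an independent copy of the data produces a Poisson process of twice the density with such signs. We apply the bound to its points in the annulus, with $y_i=\tilde d_i-v$.

Since $Ey_i^2\le\varsigma^2+\delta\le2\varsigma^2$ and $|y_i|\le1$, every cumulant of $\sum y_i^2$ is $O(\rho\varsigma^2z)$. For $z\ge s$ we have $\rho\varsigma^2z\gtrsim1$, so
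\[
E\sup_{e(D)\le z}|Y(D)-EY(D)|^{2m}\lesssim(\rho\varsigma^2z)^m .
\]
By \eqref{drift} and Markov's inequality, the probability that some $D\in\mathcal F$ with $z/2\le e(D)\le z$ has $Y(D)\ge0$ is at most a constant times $(\rho\varsigma^2z)^m/(\rho\delta z)^{2m}=(4w(t)/z)^m$. Summing over $z=2s,4s,\dots$ proves the claim.

\emph{Part (b).} Take $R=R(u)$. Let $\tilde p=v+\delta$ at distances below $R(u+t)$, $\tilde p=v-\delta$ above $R(u-t)$, and $\tilde p=v$ between. Then $\mu(D)\ge\delta(|D\triangle B|-8\pi\ell(u,t))$. By \eqref{geom}, condition \eqref{drift} holds for all $D$ with $e(D)\ge s$ once $s$ exceeds a constant times $\ell(u,t)$. For smaller $s$ there is nothing to prove.

\emph{Part (a), large radii.} Put $R^*=R(u-t)$ and $B^*=B(\theta,R^*)$. Let $\mathcal F$ consist of the discs with $\max\{R^*+s,1/2\}\le r\le3$; we may assume $R^*<3$. Let $R$ be the supremum of the $r\le R^*$ with $P_{\rm D}(r)>v-\delta/2$, or $0$ if there are none. Take $\tilde p=v-\delta/2$ on $B^*$ and $\tilde p=v-\delta$ elsewhere. Since $|D|\ge|B^*|\ge|B|$, we have $|D\setminus B^*|\ge|B^*\setminus D|\ge|B\setminus D|$. Thus
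\[
\mu(D)=\tfrac\delta2\big(|D|-|B|+|D\setminus B^*|\big)\ge\tfrac\delta2|D\setminus B|\ge\tfrac\delta4|D\triangle B| .
\]

\emph{Part (a), small radii.} Put $R^*=R(u+t)$ and $B^*=B(\theta,R^*)$. Let $\mathcal F$ consist of the discs with $1/2\le r\le\min\{3,R^*-s\}$, all of which lie in $B(\theta,6)$. Let $R$ be the supremum of the $r\in[R^*,6]$ with $P_{\rm D}(r)>v+\delta/2$, or $R^*$ if there are none. Take $\tilde p=v+\delta$ on $B^*$ and $\tilde p=v+\delta/2$ elsewhere. Now $|B^*\setminus D|\ge|D\setminus B^*|\ge|D\setminus B|$, and
\[
\mu(D)=\tfrac\delta2\big(|B|-|D|+|B^*\setminus D|\big)\ge\tfrac\delta2|B\setminus D|\ge\tfrac\delta4|D\triangle B| .
\]
In both cases $e(D)\ge s$, and \eqref{geom} gives \eqref{drift}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thModel}(i)}
\label{appUpper}
Every scale has $w(t)\le1/4$. Let $a(u)$ be the largest available scale with
\begin{equation}
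\ell(u,t)+\dist(R(u),[1,2])\le w(t),
\label{ideal}
\end{equation}
or $t_0$ if there is none. Put $S=\int a^3du$ and $\hat S=\int\hat a^3du$.

\emph{Step 1: the size of $S$.} Let $j\in\cJ$, and let $u$ lie in the middle third of $(u_j,u_{j-1})$. Any scale $t\le b_j/9$ is available, and $R(u)$ and $R(u\pm t)$ lie in ring $j$. The left side of \eqref{ideal} is then at most $2w_j\le w(t)$. Hence $a(u)\ge b_j/18$. This also holds if there is no such scale, because then $t_0>b_j/18$. By \eqref{facts},
\begin{equation}
\rho^2S\gtrsim\rho^2\sum_{j\in\cJ}b_j^4\gtrsim G\gtrsim\rho .
\label{S}
\end{equation}
It remains to show that the MSE is $O(1/(\rho^2S))$.

\emph{Step 2: the weights.} Fix $u$ and write $a=a(u)$.

First let $t\ge4a$ be available. Then $2a$ is available and violates \eqref{ideal}, so the left side of \eqref{ideal} at $t$ exceeds $w(2a)$. If \eqref{test} holds, both fitted radii lie within $w(t)$ of $[1,2]$. Apply Lemma~\ref{lemFit}(a) at the levels $u\pm2t$ with $s=w(2a)/6$. Outside an event of probability $O((a/t)^{2m})$, condition \eqref{test} implies
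\[
\hat r(u+2t)<R(u+t)+s,\qquad\hat r(u-2t)>R(u-t)-s .
\]
These give $\ell(u,t)\le2s+w(t)$ and $\dist(R(u),[1,2])\le s+w(t)$. Their sum is at most $w(2a)$, a contradiction. Thus $\Pr\{\hat a(u)=t\}\lesssim(a/t)^{2m}$.

Next let $t\le a/4$ be a scale. Then $a$ satisfies \eqref{ideal}, and $R(u\pm a)\in[3/4,9/4]$. Apply Lemma~\ref{lemFit}(b) at the levels $u\pm2t$, with $a/2$ in place of $t$ and with $s=w(t)/4$. Outside an event of probability $O((t/a)^{2m})$, the left side of \eqref{test} is at most $3s+2w(a)\le w(t)$. Thus $\Pr\{\hat a(u)<t\}\lesssim(t/a)^{2m}$.

Since $m$ is arbitrary, every fixed positive or negative moment of $\hat a(u)/a(u)$ is bounded. The ratio $\hat S/S$ is the mean of $(\hat a/a)^3$ under the probability density $a^3/S$. So $E(S/\hat S)^4\lesssim1$ by Jensen's inequality. H\"older's inequality now gives
\begin{equation}
E\big[\hat a(u)^3\hat a(u')^3/\hat S^2\big]\lesssim a(u)^3a(u')^3/S^2 .
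\label{weights}
\end{equation}

\emph{Step 3: correlation of the centers.} Let $\mathcal U=\{u:a(u)>t_0\}$. For $u\in\mathcal U$ we have $R(u)\in[3/4,9/4]$. Let $\bar a(u)\ge a(u)$ be the largest available scale with $\ell(u,t)\le w(t)$, and put $\gamma(u)=w(\bar a(u))$. Let $e_u$ be the value of $e(D)$ for the fit from the second half, relative to $B(\theta,R(u))$. Lemma~\ref{lemFit}(b) gives $\Pr\{e_u\ge s\}\lesssim(\gamma(u)/s)^m$.

For $u,u'\in\mathcal U$ with $\bar a(u')\le\bar a(u)$, put $\Delta=|R(u)-R(u')|\le3/2$. We claim that
\begin{equation}
\big|E\,(\hat\xi(u)-\theta)\cdot(\hat\xi(u')-\theta)\big|\lesssim\gamma(u)\gamma(u')\big(1+\Delta/\gamma(u')\big)^{-2}.
\label{corr}
\end{equation}
If $\Delta\le\gamma(u')$, this is the Cauchy-Schwarz inequality.

Otherwise, repeat each of the two fits using only the listed discs with $e(D)\le\Delta/3$ relative to its own reference disc. All discs with this property are admissible. The two restricted fits depend on the sensors in two disjoint annuli around $\theta$ and on two disjoint sublists, so they are independent. The law of each is invariant under reflection through $\theta$. For the restricted centers, the expectation in \eqref{corr} is therefore zero.

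The restricted fit at $u$ equals the original one if $e_u\le\Delta/3$. In every case its center is within $e_u$ of $\theta$. So the left side of \eqref{corr} is at most
\[
2E\big[e_ue_{u'}1\{\max(e_u,e_{u'})>\Delta/3\}\big]\lesssim\gamma(u)\gamma(u')\big(\gamma(u')/\Delta\big)^2
\]
by H\"older's inequality. This proves \eqref{corr}.

\emph{Step 4: summation.} Fix a scale $t$ and an interval $I$ of length $w(2t)$. The levels with $R(u)\in I$ form an interval. If $u\in\mathcal U$ is more than $2t$ from the ends of that interval and more than $6t$ from $0$ and $\pi/2$, then $\bar a(u)\ge2t$. Hence the set of $u\in\mathcal U$ with $\bar a(u)=t$ and $R(u)\in I$ has measure at most $16t$. Covering the line by such intervals gives, for every $u$,
\[
\int_{\{u'\in\mathcal U:\,\bar a(u')=t\}}\Big(1+\frac{|R(u)-R(u')|}{w(t)}\Big)^{-2}du'\lesssim t .
\]
On this set $a(u')^3\gamma(u')\le t/\rho$. The two halves are independent. Expanding the square, and using symmetry in $u,u'$ with \eqref{weights} and \eqref{corr}, we obtain
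\begin{align*}
E\Big|\frac1{\hat S}\int_{\mathcal U}\hat a^3(\hat\xi-\theta)\,du\Big|^2
&\lesssim\frac1{S^2}\int_{\mathcal U}a(u)^3\gamma(u)\sum_{t\le\bar a(u)}\frac{t^2}\rho\,du\\
&\lesssim\frac1{S^2}\int_{\mathcal U}\frac{a(u)^3}{\rho^2}\,du\le\frac1{\rho^2S}.
\end{align*}
Outside $\mathcal U$ we have $a=t_0$ and $|\hat\xi-\theta|\le3$. By \eqref{weights}, those levels contribute a mean square of order at most $t_0^6/S^2=1/(\rho^3S^2)$. By \eqref{S} this is also $O(1/(\rho^2S))$, and the MSE is $O(1/G)$.

\section{Proof of Theorem~\ref{thModel}(ii)}
\label{appLower}
Let the $\zeta_j$ in \eqref{stair} be independent and uniform on the middle thirds of their rings. Put $\theta_z=(z,0)$ for $0\le z\le h$, where $h=c\,G^{-1/2}$ and $c\le1/8$ is a small constant. Then $h\le w_j/8$ for all $j$. By the two-point inequality, it suffices to bound from below the affinity between the laws of the data at $z=0$ and $z=h$, each averaged over $\zeta$.

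For a good ring let
\[
W_j=\{x:\ r_{j-1}+w_j/8\le|x|\le r_j-w_j/8\}.
\]
For every $z$, the distance from $\theta_z$ to a point of $W_j$ lies in ring $j$. Conversely, $W_j$ contains every point whose distance from $\theta_z$ lies in the middle half of that ring. So the data in $W_j$ depend on $\zeta$ only through $\zeta_j$, and outside $W_j$ the value of the $j$th step depends on neither $z$ nor $\zeta_j$. The averaged laws are therefore products over the annuli $W_j$ and the rest of the plane, and their affinities multiply.

\emph{The rest of the plane.} Let $\varphi^\circ(r)=\varphi^\zeta(r)-\sum_{\rm good}b_j\beta((r-\zeta_j)/\eta)$. This is a monotone function that is constant on each good ring and has the same derivative as $\varphi$ outside $[1,2]$. Outside the annuli, moving the target changes $\varphi^\zeta$ and $\varphi^\circ$ by the same amount. Lemma~\ref{lemShift} and the argument for \eqref{OmL}, applied to $\varphi^\circ$, give
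\[
H^2\lesssim\rho h^2+h\sum_{j\in\cJ\text{ not good}}1/w_j .
\]
At most four rings of $\cJ$ are not contained in $(1,2)$. A ring with $u_j<b_j$ has $u_j<u_{j-1}/2$ and $b_j\le u_{j-1}<2b_j$. The upper levels of such rings decrease geometrically, so the sum of $1/w_j=\rho b_j^2$ over them is at most a constant times its largest term. The same holds for the rings with $\pi/2-u_{j-1}<b_j$. Every term is at most $\sqrt G$. Thus $H^2\lesssim\rho h^2+h\sqrt G\lesssim1$.

\emph{One annulus.} Fix a good ring. For $y\in[0,1]$ let $f_y$ be the law of a report when the profile equals $u_j+b_jy$. Put $u=u_j+b_jy$ and $u'=u_j+b_jy'$. Goodness gives $\sin2u'\ge4b_j/\pi$, and $|\sin2u-\sin2u'|\le2b_j$. So for all $y,y'$,
\begin{equation}
\sum_d\frac{(\partial_yf_y(d))^2}{f_{y'}(d)}=\frac{4b_j^2\sin^22u}{\sin^22u'}\le\chi,\qquad\text{where }\chi\asymp b_j^2 .
\label{chi}
\end{equation}
Integrating in $y$ and using Jensen's inequality also gives $\sum_df_y^2/f_{y'}\le1+\chi$.

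Suppose $W_j$ holds $n$ sensors, with polar coordinates $(\varrho_i,\omega_i)$ about $\theta_z$. Let $\varpi\le3/w_j$ be the density of $\zeta_j$, and put $y_i(s)=\beta((\varrho_i-s)/\eta)$. The averaged likelihood of the reports is
\[
\mathcal L=\int\varpi(s)\prod_if_{y_i(s)}(d_i)\,ds .
\]
It is positive and smooth in $z$, and
\[
\frac{\partial\mathcal L}{\partial\varrho_i}
=-\int\varpi(s)\,(\partial_yf)_{y_i(s)}(d_i)\prod_{k\ne i}f_{y_k(s)}(d_k)\,\nu_i(ds),
\]
where $\nu_i(ds)=-\eta^{-1}\beta'((\varrho_i-s)/\eta)\,ds$ is a probability measure. Apply Jensen's inequality under $\nu_i$ to the square of this derivative, and under $\varpi$ to $1/\mathcal L$. The sum over the reports then factors, and \eqref{chi} yields
\[
\sum_{d_1,\dots,d_n}\frac{(\partial\mathcal L/\partial\varrho_i)^2}{\mathcal L}\le\frac9{w_j^2}\,\chi(1+\chi)^{n-1}.
\]
This bound does not depend on the step width $\eta$.

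Now $d\mathcal L/dz=-\sum_i\cos\omega_i\,\partial\mathcal L/\partial\varrho_i$. Only sensors with $\varrho_i$ in the middle half of the ring contribute. Given all the distances, their angles are independent and uniform, so the cross terms have mean zero. The count $n$ is Poisson with mean $\bar n\le4\pi\rho w_j$, and $\chi\bar n\lesssim1$ by \eqref{rings}. The law of the sensor positions does not depend on $z$. Hence the Fisher information about $z$ in the averaged law on $W_j$ is
\[
J_j(z)\le\frac9{2w_j^2}\,\chi\,E\big[n(1+\chi)^{n-1}\big]=\frac9{2w_j^2}\,\chi\bar n\,e^{\chi\bar n}\lesssim\frac1{w_j^2}.
\]
Integrating the derivative of $\sqrt{\mathcal L}$ shows that the affinity $\mathcal A_j$ on $W_j$ satisfies
\[
1-\mathcal A_j\le\frac h8\int_0^hJ_j(z)\,dz\lesssim\frac{h^2}{w_j^2}.
\]
Thus $\prod_j\mathcal A_j\ge1-O(h^2G)\ge1/2$ for small $c$. The total affinity is bounded below, so the MSE is $\gtrsim h^2\asymp1/G$ for some $\zeta$ and $\theta$. This proves Theorem~\ref{thModel}(ii).

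\emph{Unquantized reports in Theorem~\ref{thEx}.} Give the fusion center the Gaussian vectors whose squared lengths are the $U_i$. On a good ring, $f_y$ is now the standard Gaussian density shifted by $(A_y,0)$, where $A_y=\Phi^{-1}(u_j+b_jy)$ and $|\partial_yA_y|\lesssim b_j$. With $\Delta=A_y-A_{y'}$,
\[
\int\frac{(\partial_yf_y)^2}{f_{y'}}=(\partial_yA_y)^2(1+\Delta^2)e^{\Delta^2}\lesssim b_j^2 .
\]
So the bound in \eqref{chi} holds, and the argument for the annuli is unchanged. Outside the annuli, $H^2$ is at most $\rho/8$ times the integral of the squared change in amplitude. That change equals the change in a radial function whose derivative is zero on the good rings and is the nominal $A'$ elsewhere. When $r_*>0$, the integral $\int_0^\infty A'(r)^2r\,dr$ is finite, so $H^2\lesssim\rho h^2\lesssim1$. The same lower bound follows.

\end{document}
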